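# On Computable Learning under Uncertain Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2020) proved that recursively enumerable classes of finite VC-dimension are computably learnable in the realizable case, but need not be properly so in the agnostic case. Later work extended the negative result to improper learners. We show that it already holds under the mildest uncertainty about label noise. Suppose that the labels come from a member of the class and are flipped independently at one of two known rates $a<b$. Every class that is computably learnable under this promise is agnostically learnable, even if the learner is improper, randomized, and only required to halt with high probability. For a decidable class of VC-dimension 1, the best error that can be guaranteed at rate $a$ is $b$.

We then determine, for every set of class-conditional noise channels with flip rates below $1/2$, exactly which enumerable VC-classes are computably learnable. There are precisely four resulting notions of learnability. Finally, the sample complexity under an unknown noise rate lies, up to constants, between $\sqrt{k}$ and $k$, where $k$ is the effective VC-dimension, and every order of magnitude in this range occurs.

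**Keywords:** Computability, PAC learning, classification noise, effective VC-dimension

## 1. Introduction

Agarwal et al. (2020) discovered that the VC-dimension stops characterizing learnability once learners have to be algorithms. Their main result (their Theorem 11) exhibits a decidable class of finite VC-dimension with no computable proper agnostic learner. Sterkenburg (2022) removed the restriction to proper learners, using a class proposed by Agarwal et al. (2021). Delle Rose et al. (2023) gave such an example of Littlestone dimension 1, and showed that computable agnostic learning is characterized by an *effective* VC-dimension. Kattermann and Krapp (2025) proved that this dimension can exceed the classical one by any amount.

These separations disappear on clean data. By Theorem 10 of Agarwal et al. (2020), an enumerable class of finite VC-dimension can be learned in the realizable case by searching for a consistent hypothesis. This leaves a wide gap between the positive and negative results. The known lower bounds for improper learning run the learner on *every* labeling of a finite set, including labelings that bear no relation to the class. Is the obstruction still present when the class contains the true labeling rule, and the data are merely noisy?

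We answer this question for random classification noise (Angluin and Laird, 1988) and for its class-conditional version (Blum and Mitchell, 1998). In efficient learning, the distinction between a known and an unknown noise rate is usually minor, since one can try a grid of guesses (see Kearns, 1998). That reduction needs a way of stopping the runs that were given a wrong guess. For computable learners we show that the distinction is decisive. With one known rational rate, every enumerable class of finite VC-dimension is learnable. With two possible rates, however close, a class is learnable only if it is agnostically learnable.

Section 4 proves the second statement for arbitrary classes, with the optimal error threshold, and derives a strengthening of the theorems of Agarwal et al. and Sterkenburg. Section 5 locates the exact boundary between the positive and negative results among all class-conditional noise models, and characterizes the learnable enumerable classes in each of them. Section 6 treats sample complexity. To our knowledge, these noise models have not been studied for computable learners before.

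## 2. Setup

### 2.1. General background

**Computability** We fix a standard numbering $(\varphi_e)$ of the partial computable functions. A set is $\Sigma^0_2$ if it can be defined by a formula $\exists u\,\forall v\,Q$ with $Q$ decidable. Following Agarwal et al. (2020), a class is *decidably representable* (DR), respectively *recursively enumerably representable* (RER), if it is the set of functions computed by a decidable, respectively recursively enumerable (RE), set of programs.

**Learning** Hypotheses are functions $\mathbb N\to\{0,1\}$, and classes are nonempty sets of hypotheses. We write $L_D$ and $L_S$ for the error under a distribution $D$ and on a sample $S$. A class is *agnostically CPAC learnable* if it has an agnostic PAC learner, not necessarily proper, that halts on every sample and outputs a program for a hypothesis.

We use uniform convergence in its standard form. For a family of events of VC-dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates all their probabilities to within $\epsilon$, with probability at least $1-\delta$ (see Shalev-Shwartz and Ben-David, 2014).

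An *$n$-set* is a subset of $\mathbb N$ with $n$ elements. For a finite nonempty $W$, we let $d_W(f,g)$ be the fraction of points of $W$ on which $f$ and $g$ differ.

**Definition 1 (Witnesses)** *A* witness of size $n$ *for $\mathcal H$ is a partial computable function $w$ on $n$-sets such that $w(W)$, whenever defined, is a labeling in $\{0,1\}^W$ that no member of $\mathcal H$ realizes.*

- *The* effective VC-dimension *$\mathrm{eVC}(\mathcal H)$ is the least $k$ for which $\mathcal H$ has a total witness of size $k+1$. It is infinite if there is no such $k$.*
- *For $i\in\{0,1\}$, a witness of size $n$ is an* $i$-witness *if it is defined on every $n$-set on which some member of $\mathcal H$ is constantly $i$.*

The effective VC-dimension is due to Delle Rose et al. (2023); the one-sided notion is introduced here. The size of a total witness or an $i$-witness can always be increased, by applying it to the $n$ smallest points and padding the result with zeros.

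**Theorem 2 (Sterkenburg (2022); Delle Rose et al. (2023))** *A class $\mathcal H$ is agnostically CPAC learnable if and only if $\mathrm{eVC}(\mathcal H)<\infty$. Moreover, from a program for a total witness $w$ of size $n$, one can compute a total empirical risk minimizer (ERM) for a class $\widehat{\mathcal H}\supseteq\mathcal H$ of VC-dimension at most $n$.*

The second statement comes from the proof of Theorem 3 in the arXiv version of Delle Rose et al. (2023). The class $\widehat{\mathcal H}$ is obtained by adding all finitely supported $f$ with $f|_W\ne w(W)$ for every $n$-set $W$ lying below the largest point of the support of $f$. The ERM inspects those $f$ that vanish beyond the largest sample point, so it is uniform in $w$.

### 2.2. Learnability under a noise model

From now on, a *computable learner* is a possibly randomized algorithm that receives a sample and may output a program. Neither the learner nor the program has to halt. We say that a run *converges on $W$* if the learner outputs a program that returns a value in $\{0,1\}$ at every point of $W$. The learner is *proper* if every program that it outputs computes a member of $\mathcal H$.

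A *channel* is a pair $\eta=(\eta_0,\eta_1)\in[0,1/2]^2$. It flips the label $i$ with probability $\eta_i$. We identify a *rate* $a$ with the symmetric channel $(a,a)$. For a distribution $\mu$ on $\mathbb N$ and a $[0,1]$-valued function $p$, the distribution $D(\mu,p,\eta)$ draws $x\sim\mu$, draws a bit that is $1$ with probability $p(x)$, and passes this bit through $\eta$ to obtain the label. If $p$ is a hypothesis, this is the usual model of noisy examples. When $\mu$ is uniform on $W$, we write $D(W,p,\eta)$.

For $D=D(\mu,h,\eta)$ and any hypothesis $g$,
$$L_D(g)-L_D(h)=\sum_{x:\,g(x)\ne h(x)}\mu(x)\,(1-2\eta_{h(x)}). \tag{1}$$
In particular, the target $h$ has the smallest error among all hypotheses.

**Definition 3 (Learnability under a noise model)** *A* noise model *is a nonempty set $\mathcal N\subseteq[0,1/2)^2$. A class $\mathcal H$ is* learnable under $\mathcal N$ *if there are a computable learner $A$ and a function $m(\epsilon,\delta)$ with the following property. For all $\epsilon,\delta\in(0,1)$, all $m\ge m(\epsilon,\delta)$, and all $D=D(\mu,h,\eta)$ with $h\in\mathcal H$ and $\eta\in\mathcal N$, with probability at least $1-\delta$, the learner run on $S\sim D^m$ outputs a program for a hypothesis $g$ with $L_D(g)\le L_D(h)+\epsilon$.*

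**Remark 4** *Failure to halt is charged to $\delta$, as suggested in Section 4.1 of Agarwal et al. (2020). An agnostic CPAC learner is a learner under every noise model, so negative results in the present setting imply negative results in the agnostic one. The earlier lower bounds do not apply here, because they wait for the learner to halt on all samples from a finite set.*

**Definition 5 (Fixed and free labels)** *A real number $a$ is* tame *if $\{q\in\mathbb Q:q>a\}$ is $\Sigma^0_2$. Let $\mathcal N_i=\{\eta_i:\eta\in\mathcal N\}$. The label $i$ is* fixed *in $\mathcal N$ if $\mathcal N_i$ consists of a single tame number. Otherwise it is* free.

All computable reals are tame, and there are only countably many tame reals.

## 3. Summary of Results

The first table compares the negative results for decidable classes of finite VC-dimension.

| | Learners ruled out | Labels the learner must handle |
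|---|---|---|
| Agarwal et al. (2020) | proper, always halting | arbitrary |
| Sterkenburg (2022); Delle Rose et al. (2023) | improper, always halting | arbitrary |
| Theorem 10 below | improper, randomized, halting with probability $2/3$ | a target in the class, with one of any two given noise rates |

The second table gives the necessary and sufficient condition for an RER class of finite VC-dimension to be learnable under $\mathcal N$ (Theorem 12). The condition is the same for proper and improper learners.

| | Label 1 fixed | Label 1 free |
|---|---|---|
| **Label 0 fixed** | no further condition | a 1-witness |
| **Label 0 free** | a 0-witness | $\mathrm{eVC}<\infty$ |

The four conditions are distinct, already for DR classes of VC-dimension 1 (Corollary 16). Theorem 18 determines the possible sample complexities under an unknown symmetric rate.

## 4. Two Noise Rates

We begin with symmetric noise. The class in the following theorem is arbitrary, and at the higher rate the learner is not required to be accurate at all.

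**Theorem 6** *Let $0\le a<b\le 1/2$, $\gamma>0$ and $m\ge1$. Suppose that a computable learner $A$ satisfies the following for every $h\in\mathcal H$ and every finite nonempty $W$:*

*(i) on $m$ examples from $D(W,h,b)$, with probability at least $2/3$, it converges on $W$;*

*(ii) on $m$ examples from $D(W,h,a)$, with probability at least $2/3$, it converges on $W$ and has error at most $b-\gamma$.*

*Then $\mathrm{eVC}(\mathcal H)\le 24\max(m^2,\gamma^{-2})$.*

The idea of extracting a witness from a learner is Sterkenburg's (2022), and builds on the computable No-Free-Lunch lemma of Agarwal et al. (2020). We need a version for learners that may diverge. It rests on a standard observation: as long as no point is sampled twice, fresh noise looks the same as a random change of the target. So a learner that halts under additional noise must also halt on some targets that it cannot predict, and such targets can be recognized. We state both steps for general channels, as we will need them again in Section 5.

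**Lemma 7** *Let $A$ be a learner, $\eta$ a channel, $\theta\ge0$ and $\gamma>0$. Let $W$ be an $n$-set with $n\ge\max(m/\gamma,\,24/\gamma^2)$, and let $p:W\to[\theta+\gamma,\,1-\theta-\gamma]$. Draw $Y\in\{0,1\}^W$ with independent coordinates and $\mathrm{Prob}[Y(x)=1]=p(x)$, and then draw $S\sim D(W,Y,\eta)^m$. The probability that $A$ converges on $W$ and $d_W(A(S),Y)\le\theta$ is at most $1/24$.*

**Proof** Condition on $S$ and on the random bits of $A$, and suppose that the run converges on $W$ with output $g$. The values $Y(x)$ at points not occurring in $S$ are still independent, with their original distributions. Each differs from $g(x)$ with probability at least $\theta+\gamma$. Let $Z$ count these disagreements. Since $\theta+\gamma\le1/2$ and $m\le\gamma n$,
$$\mathrm E[Z]\ge(\theta+\gamma)(n-m)\ge\theta n+\gamma n/2,\qquad \mathrm{Var}[Z]\le n/4 .$$
Chebyshev's inequality gives $\mathrm{Prob}[Z\le\theta n]\le 1/(\gamma^2n)\le1/24$. ■

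**Lemma 8 (Witness extraction)** *Let $A$ be a computable learner, $\eta$ a channel, $\theta\ge0$, $\gamma>0$, $m\ge1$, and $n=\lceil24\max(m^2,\gamma^{-2})\rceil$. Suppose that for every $h\in\mathcal H$ and every $n$-set $W$, on $S\sim D(W,h,\eta)^m$, with probability at least $2/3$, the learner converges on $W$ and $d_W(A(S),h)\le\theta$. Then $\mathcal H$ has a witness of size $n$ that is defined on every $n$-set $W$ with the following property:*

*$(*)$ for some $p:W\to[\theta+\gamma,\,1-\theta-\gamma]$, on $m$ examples from $D(W,p,\eta)$, the learner converges on $W$ with probability greater than $1/2$.*

**Proof** For $y\in\{0,1\}^W$, let $F(W,y,\eta)$ be the probability that, on $m$ examples from $D(W,y,\eta)$, the learner converges on $W$ and disagrees with $y$ at more than $\lfloor\theta n\rfloor$ points.

Fix a rational channel $\eta'$ whose entries are within $1/(24m)$ of those of $\eta$. The corresponding sample distributions are within total variation distance $1/24$, so
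$$|F(W,y,\eta)-F(W,y,\eta')|\le1/24 .$$
There are finitely many samples of length $m$ over $W$, and under $\eta'$ their probabilities are rationals that we can compute. By simulating $A$ and its output programs on all these samples and all finite strings of random bits, we can approximate $F(W,y,\eta')$ from below, uniformly in $W$ and $y$. This uses only the finite data $A,m,n,\lfloor\theta n\rfloor,\eta'$.

On input $W$, the function $w$ runs these approximations for all $y$ in parallel. It outputs the first $y$ for which it finds $F(W,y,\eta')>3/8$.

If $y$ is realized by a member of $\mathcal H$, then $F(W,y,\eta)\le1/3$, and hence $F(W,y,\eta')\le3/8$. So $w$ is a witness.

Now let $W$ and $p$ satisfy $(*)$, and draw $Y$ and $S$ as in Lemma 7. That lemma applies because $m/\gamma\le\max(m^2,\gamma^{-2})$. Given that the sample points are any fixed sequence of distinct points, the labels of $S$ have the same distribution as under $D(W,p,\eta)^m$. A repetition has probability at most $m^2/(2n)\le1/48$. Thus $A$ converges on $W$ with probability greater than $1/2-1/48$, and Lemma 7 gives
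$$\mathrm E_Y[F(W,Y,\eta)]>\frac12-\frac1{48}-\frac1{24}>\frac5{12}.$$
Some $y$ therefore satisfies $F(W,y,\eta')>5/12-1/24=3/8$, and $w(W)$ is defined. ■

**Proof [Proof of Theorem 6]** Put $\rho=(b-a)/(1-2a)\in(0,1/2]$ and $\theta=\rho-\gamma$. Under $D(W,h,a)$, the error of $g$ is $a+(1-2a)\,d_W(g,h)$. An error of at most $b-\gamma$ therefore implies $d_W(g,h)\le\theta$. By (ii), we have $\theta\ge0$, and the assumption of Lemma 8 holds for the channel $(a,a)$.

Fix $h\in\mathcal H$. Let $p(x)=\rho$ if $h(x)=0$, and $p(x)=1-\rho$ otherwise. Since $\rho(1-a)+(1-\rho)a=b$, we have
$$D(W,p,a)=D(W,h,b)$$
for every $W$. By (i), every $n$-set satisfies $(*)$. The witness of Lemma 8 is thus total, and $\mathrm{eVC}(\mathcal H)\le n-1$. ■

**Corollary 9** *Let $\mathcal N$ contain two distinct symmetric channels. A class is learnable under $\mathcal N$ if and only if it is agnostically CPAC learnable.*

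**Proof** Let $a<b$ be the two rates. A learner under $\mathcal N$ satisfies (i) and (ii) with $\gamma=(b-a)/2$ for all large $m$. Now apply Theorems 6 and 2. The converse was noted in Remark 4. ■

We can now strengthen the main theorem of Agarwal et al. (2020). Let $h_s(x)=1$ if $x<s$ and $\varphi_x(x)$ halts within $s$ steps, and let $h_s(x)=0$ otherwise. The class $\mathcal H_{init}=\{h_s:s\in\mathbb N\}$ is the one that Agarwal et al. (2021) proposed and that Sterkenburg (2022) proved not agnostically CPAC learnable. It is DR and its members have finite support. Its VC-dimension is 1, because the supports are nested.

**Theorem 10** *Let $0\le a<b\le1/2$ and $\gamma>0$. For every computable learner and every sample size $m$, there is a finite set $W$ such that, for all but finitely many $h\in\mathcal H_{init}$, condition (i) or condition (ii) of Theorem 6 fails for $h$ and $W$. In particular, no infinite subclass of $\mathcal H_{init}$ is learnable under a noise model that contains two distinct symmetric channels.*

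**Proof** The pointwise limit $\chi$ of the $h_s$ is the indicator function of the halting set. We first check that $\mathrm{eVC}(\{\chi\})=\infty$. This is, in essence, the diagonal argument behind Sterkenburg's theorem.

By the s-m-n theorem and padding, there is an injective computable function $x(e,j)$ such that $\chi(x(e,j))=1$ if and only if $\varphi_e(e)$ outputs a binary string whose $j$th bit is 1. Suppose that $w$ is a total witness of size $n$ for $\{\chi\}$, and let $W_e=\{x(e,1),\dots,x(e,n)\}$. The function sending $e$ to the string of values of $w(W_e)$ at $x(e,1),\dots,x(e,n)$ is total and computable. If $e$ is an index for this function, then $\chi|_{W_e}=w(W_e)$, a contradiction.

By Theorem 6, applied to $\{\chi\}$, there is a finite $W$ such that (i) or (ii) fails for $\chi$ and $W$. Both conditions depend only on the restriction of the target to $W$, and $h_s|_W=\chi|_W$ for all large $s$. ■

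**Remark 11** *The threshold $b$ is optimal. Let $\mathcal H$ be RER with finite VC-dimension, and fix a rational $q\in(b,b+\gamma)$. Following Theorem 12 of Agarwal et al. (2020), search $\mathcal H$ for a hypothesis of empirical error at most $q$. By uniform convergence, on large samples and at every rate up to $b$, this search halts and achieves error at most $b+\gamma$ with high probability. Theorem 10 says that on $\mathcal H_{init}$ no computable learner can guarantee any fixed improvement over $b$ when the true rate is lower, even when it is zero.*

## 5. General Noise Models

We now allow an arbitrary set of channels. No computability assumption is made on this set, and its rates may approach $1/2$.

**Theorem 12** *Let $\mathcal N$ be a noise model, and let $\mathcal H$ be an RER class of finite VC-dimension. The following are equivalent:*

1. *$\mathcal H$ is learnable under $\mathcal N$.*
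2. *$\mathcal H$ has an $i$-witness for every label $i$ that is free in $\mathcal N$.*
3. *$\mathcal H$ is learnable under $\mathcal N$ by a deterministic proper learner.*

*If both labels are free, these conditions are equivalent to $\mathrm{eVC}(\mathcal H)<\infty$.*

### 5.1. Free labels require witnesses

When there is no $i$-witness, a successful learner has to diverge on some data whose noise rate is too high. Its halting behavior then determines the rate.

**Lemma 13** *If an RER class $\mathcal H$ is learnable under $\mathcal N$ and has no $i$-witness, then the label $i$ is fixed in $\mathcal N$.*

**Proof** Let $A$ be the learner. Let $\mathcal W$ be the family of finite nonempty sets on which some member of $\mathcal H$ is constantly $i$. This family is RE.

For $r\in[0,1/2]$, consider $m$ uniform points of $W$, each labeled independently with $1-i$ with probability $r$, and with $i$ otherwise. Let $\Phi(W,r,m)$ be the probability that $A$ converges on $W$ when given such a sample. This is a polynomial in $r$. For rational $r$ it can be approximated from below, uniformly in all three arguments.

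If $W\in\mathcal W$ and $r\in\mathcal N_i$, the sample comes from a distribution covered by Definition 3. So there is an $M$ such that
$$\Phi(W,r,m)\ge2/3\qquad\text{for all }W\in\mathcal W,\ r\in\mathcal N_i,\ m\ge M. \tag{2}$$

Fix $\eta\in\mathcal N$. We claim that for every $b\in(\eta_i,1/2]$,
$$\exists\, m\ge M\ \ \exists\, W\in\mathcal W\ \ \forall\, r\in[b,1/2]:\quad \Phi(W,r,m)\le1/2. \tag{3}$$
To see this, let
$$\theta=\gamma=\tfrac12\min\big(b-\eta_i,\ \tfrac12-\eta_{1-i}\big)>0 .$$
By (1), an excess error of at most $(1-2\max(\eta_0,\eta_1))\,\theta$ under $D(W,h,\eta)$ implies distance at most $\theta$ from $h$. Hence the assumption of Lemma 8 holds for some $m\ge M$.

For $r\in[b,1/2]$, put $\rho=(r-\eta_i)/(1-\eta_0-\eta_1)$. The denominator lies in $(0,1]$, so
$$\rho\ge b-\eta_i\ge\theta+\gamma,\qquad 1-\rho=\frac{1-\eta_{1-i}-r}{1-\eta_0-\eta_1}\ge\tfrac12-\eta_{1-i}\ge\theta+\gamma .$$
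A bit that equals $1-i$ with probability $\rho$ is turned by the channel $\eta$ into a label that equals $1-i$ with probability
$$(1-\rho)\eta_i+\rho(1-\eta_{1-i})=r.$$
Therefore $\Phi(W,r,m)>1/2$ implies that $W$ satisfies $(*)$, with a constant function $p$. If (3) failed, every $n$-set in $\mathcal W$ would satisfy $(*)$, and Lemma 8 would give an $i$-witness. This proves (3).

Comparing (2) and (3), no element of $\mathcal N_i$ is larger than $\eta_i$. Since $\eta\in\mathcal N$ was arbitrary, $\mathcal N_i=\{\eta_i\}$.

By (2), statement (3) is false for $0\le b\le\eta_i$. So a rational $q$ exceeds $\eta_i$ if and only if (3) holds for some rational $b\in[0,1/2]$ with $b<q$. By continuity, it suffices in (3) to quantify over rational $r$. For rational $r$, the condition $\Phi(W,r,m)\le1/2$ is the complement of an RE condition, while $W\in\mathcal W$ is an RE condition. We have obtained a $\Sigma^0_2$ definition of $\{q\in\mathbb Q:q>\eta_i\}$, so $\eta_i$ is tame. ■

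### 5.2. Witnesses suffice

Our learner first uses the fixed rates to find a hypothesis $g$ that can be trusted wherever it predicts a fixed label. On the rest of the domain, the one-sided witnesses are guaranteed to halt, which makes agnostic learning possible there. We prepare these steps with two lemmas.

**Lemma 14** *Let $I\subseteq\{0,1\}$, and suppose that $\mathcal H$ has an $i$-witness $w_i$ of size $n$ for each $i\in I$. For $g,h\in\mathcal H$, define*
$$h^g(x)=\begin{cases}h(x)&\text{if }g(x)\in I,\\ g(x)&\text{otherwise.}\end{cases}$$
*From a program for $g\in\mathcal H$, one can compute a total witness of size $2n$ for $\mathcal H^g=\{h^g:h\in\mathcal H\}$.*

**Proof** Let $W$ be a $2n$-set. If $g(x)\notin I$ for some $x\in W$, output a labeling that has the value $1-g(x)$ at $x$. Otherwise, there are an $i\in I$ and an $n$-set $W'\subseteq W$ on which $g$ is constantly $i$. Since $g\in\mathcal H$, the value $w_i(W')$ is defined. Every $h^g$ agrees with $h$ on $W'$, so we may output $w_i(W')$, padded with zeros. ■

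**Lemma 15** *If $a\in[0,1/2)$ is tame, there are uniformly RE sets $U_m\subseteq\mathbb Q\cap[0,1]$ that contain $\mathbb Q\cap[0,a]$ and satisfy $\sup U_m\to a$.*

**Proof** There is a decidable $Q$ such that, for rational $q$, we have $q\le a$ if and only if $\forall u\,\exists v\,Q(q,u,v)$. Let $q_1,q_2,\dots$ be a computable list of all rationals. Enumerate $q\in\mathbb Q\cap[0,1]$ into $U_m$ once, for all $j,u\le m$ with $q_j\le q$, a number $v$ with $Q(q_j,u,v)$ has been found.

Every rational in $[0,a]$ is enumerated. If $q_j>a$, then for some $u$ no such $v$ exists. For $m\ge\max(j,u)$, all elements of $U_m$ are then smaller than $q_j$. ■

**Proof [Proof of Theorem 12]** Condition 3 trivially implies condition 1, which implies condition 2 by Lemma 13. For the last sentence of the theorem, a total witness is both a 0-witness and a 1-witness. Conversely, Lemma 14 with $I=\{0,1\}$ gives a total witness for $\mathcal H^g=\mathcal H$.

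It remains to derive condition 3 from condition 2. Let $I$ be the set of free labels, and take $i$-witnesses of a common size $n$ for $i\in I$. For each fixed label $i$, let $U^i_m$ be the sets that Lemma 15 provides for its rate $\eta_i$. For a distribution $P$ on labeled points, let
$$T_i(P,g,u)=P[g(x)=i,\ y\ne i]-u\cdot P[g(x)=i].$$
We use the same notation for the empirical distribution of a sample.

The learner splits its input into three samples $S_1,S_2,S_3$ of equal size $m$, discarding at most two examples. It sets $\tau=1/\lceil m^{1/4}\rceil$ and proceeds as follows.

1. Search for $g\in\mathcal H$ and numbers $u_i\in U^i_m$ such that $T_i(S_1,g,u_i)\le\tau$ for every fixed label $i$.
2. Using Lemma 14 and Theorem 2, compute an ERM hypothesis $f$ on $S_2$, for a class that contains $\mathcal H^g$ and has VC-dimension at most $2n$.
3. Search for $g'\in\mathcal H$ with $L_{S_3}(g')\le L_{S_3}(f)+\tau$, and output it.

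This learner is deterministic and proper. Let $D=D(\mu,h,\eta)$ with $h\in\mathcal H$ and $\eta\in\mathcal N$. Below, "with high probability" and $o(1)$ refer to $m\to\infty$, uniformly in $\mu$, $h$ and $\eta$.

*Step 1.* The label differs from $i$ with probability $\eta_i$ where $h=i$, and with probability $1-\eta_{1-i}$ elsewhere. Hence
$$T_i(D,g,\eta_i)=(1-\eta_0-\eta_1)\cdot\mu[g=i,\ h\ne i]. \tag{4}$$
By uniform convergence, with high probability we have
$$|T_i(S_1,g,u)-T_i(D,g,u)|\le\tau/2$$
for all $g\in\mathcal H$, all $u\in[0,1]$ and both $i$. Assume that this holds.

The choice $g=h$, with nonnegative rationals $u_i\in[\eta_i-\tau/2,\ \eta_i]$, then passes the test. So the search halts. Whichever $g$ it finds satisfies, for every fixed label $i$,
$$T_i(D,g,\eta_i)\le \tfrac32\tau+(\sup U^i_m-\eta_i)=o(1).$$
For a fixed label $i$, we have $1-\eta_0-\eta_1\ge1/2-\eta_i$, which is a positive constant depending only on $\mathcal N$. By (4), $\mu[g=i,\ h\ne i]=o(1)$. The functions $h^g$ and $h$ differ only on these sets, so $L_D(h^g)\le L_D(h)+o(1)$.

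*Step 2.* This step always halts. The sample $S_2$ is independent of $g$, and the bound $2n$ does not depend on $g$. Thus, with high probability,
$$L_D(f)\le L_D(h^g)+o(1)\le L_D(h)+o(1).$$

*Step 3.* The sample $S_3$ is independent of $f$. With high probability, the empirical errors on $S_3$ of all members of $\mathcal H\cup\{f\}$ are within $\tau/2$ of their true errors. By (1), $L_D(h)\le L_D(f)$. So $h$ passes the test, and the search halts. Its output satisfies
$$L_D(g')\le L_D(f)+2\tau\le L_D(h)+o(1).$$
This is the required guarantee. ■

### 5.3. The four levels are distinct

**Corollary 16** *For each $J\subseteq\{0,1\}$, there is a DR class of VC-dimension 1 that is learnable under a noise model if and only if all free labels of the model belong to $J$. Consequently, all RER classes of finite VC-dimension are learnable under $\mathcal N$ if and only if $\mathcal N$ consists of one channel with two tame entries. A single DR class of VC-dimension 1 is unlearnable under all other noise models.*

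**Proof** By Theorem 12, we need a class that has an $i$-witness exactly when $i\in J$. For $J=\{0,1\}$, take the two constant functions.

For $J=\{1\}$, take $\mathcal H_{init}$. Given two points, wait for an $s$ such that $h_s$ is 1 on both. Name them $x$ and $x'$ so that $x$ entered the supports no later than $x'$. The labeling $x\mapsto0$, $x'\mapsto1$ is not realized, so this is a 1-witness. There is no 0-witness: otherwise Theorem 12 would make the class learnable under every noise model, contrary to Theorem 10.

For $J=\{0\}$, take $\{1-h_s:s\in\mathbb N\}$.

For $J=\emptyset$, take the functions given by $h'_s(2x)=h_s(x)$ and $h'_s(2x+1)=1-h_s(x)$. As $s$ grows, each value changes at most once. Any two points thus receive at most three labelings, and the VC-dimension is 1. Restricting a 0-witness to the even numbers would give a 0-witness for $\mathcal H_{init}$. So would restricting a 1-witness to the odd numbers and complementing its output. ■

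**Remark 17** *We record three further consequences.*

*(a) For all but countably many rates $a\in[0,1/2)$, an RER class of finite VC-dimension is learnable at the single rate $a$ only if it is agnostically CPAC learnable. This uses the requirement that one algorithm serve all accuracies. The obstruction in Theorem 6, by contrast, is present at a single accuracy.*

*(b) When $I=\{0,1\}$, Step 1 is vacuous, and the analysis only uses that some member of $\mathcal H$ has minimal error among all hypotheses. The learner therefore also handles Massart noise, in which the flip probability depends on the point and is at most $b$. Together with Theorem 6, this shows that for any $b\in(0,1/2]$, an RER class is learnable under Massart noise, properly or improperly, if and only if its effective VC-dimension is finite.*

*(c) The members of the class in Theorem 11 of Agarwal et al. (2020) have two-point supports, so its effective VC-dimension is at most 2. That class is therefore properly learnable under every noise model.*

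## 6. Sample Complexity

Theorem 6 loses a square in passing from the sample size to the dimension. We show that this loss is unavoidable. For concreteness we fix the other parameters. Let $m(\mathcal H)$ be the least $m\ge1$ for which some computable learner, given $m$ examples, achieves excess error at most $1/8$ with probability at least $2/3$, for every marginal, every target in $\mathcal H$, and every rate in $[0,1/4]$.

**Theorem 18** *There is an absolute constant $C$ such that the following hold.*

1. *If $\mathrm{eVC}(\mathcal H)=k$ with $1\le k<\infty$, then $\sqrt k/40\le m(\mathcal H)\le Ck$.*
2. *For all positive integers $k,\ell$ with $\sqrt k\le\ell\le k$, there is a DR class $\mathcal H$ of VC-dimension 1 with*
$$k\le\mathrm{eVC}(\mathcal H)\le2k+17\qquad\text{and}\qquad \ell<m(\mathcal H)\le C\ell .$$

The construction diagonalizes on disjoint finite blocks, as in Delle Rose et al. (2023) and Kattermann and Krapp (2025). We use two kinds of blocks. Blocks of size $k$ raise the effective dimension, but reveal the noise rate after about $\sqrt k$ examples, because points start to repeat. Blocks built from parities conceal the rate for $\ell$ examples.

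**Proof** For the first part, Theorem 6 with $a=0$, $b=1/4$ and $\gamma=1/8$ gives
$$k\le24\max(m(\mathcal H)^2,64)\le1536\,m(\mathcal H)^2.$$
The upper bound follows from Theorem 2 and uniform convergence. We turn to the second part.

*The class.* Identify $\mathbb N$ computably with the disjoint union of the following sets:

- a block $B_e$ of $k$ points for each $e\in\mathbb N$;
- a block $V_{A,m}$, which is a copy of $\mathbb F_2^{\ell+8}$, for each learner program $A$ and each $1\le m\le\ell$;
- a marker point $(P,t)$ for each block $P$ and each $t\in\mathbb N$.

For $u,v\in\mathbb F_2^{\ell+8}$, let $f_{u,v}(x)=\langle u,x\rangle\langle v,x\rangle\in\{0,1\}$. We attach a search to each block.

- For $B_e$, run $\varphi_e(B_e)$, and return its output if this is a labeling of $B_e$.
- For $V=V_{A,m}$, search for $u,v$ with the following property, and return $f_{u,v}$: on $m$ examples from $D(V,f_{u,v},0)$, with probability greater than $1/3$, the learner $A$ converges on $V$ and has distance greater than $1/8$ from $f_{u,v}$. As in Lemma 8, this property is RE.

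If the search for a block $P$ returns $y$ at step $t$, we put into $\mathcal H$ the function that equals $y$ on $P$, equals 1 at $(P,t)$, and is zero elsewhere. We also include the zero function.

The marker tells us for how long to run the search, so membership of a finitely supported function can be decided from its support. Taking a canonical program for each support shows that $\mathcal H$ is DR. The supports are pairwise disjoint, so the VC-dimension is 1.

*The effective dimension.* The block $B_e$ prevents $\varphi_e$ from being a total witness of size $k$. Hence $\mathrm{eVC}(\mathcal H)\ge k$.

Let $\mathcal E\supseteq\mathcal H$ consist of all functions that are supported on one block and at most one marker, and that have the form $f_{u,v}$ on this block if it is of the second kind. A set shattered by $\mathcal E$ contains at most one marker. Its other points lie in one block, and there are at most $\max(k,\,2\ell+16)$ of them, since a block carries at most $2^{2\ell+16}$ functions $f_{u,v}$. So $\mathcal E$ has VC-dimension at most $2k+17$. The labelings that $\mathcal E$ realizes on a finite set can be computed, which gives a total witness of size $2k+18$.

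*The lower bound.* Suppose that $A$ meets the guarantee with $m\le\ell$ examples. Let $V=V_{A,m}$ and $\beta=2^{-8}$. If the search for $V$ returns, then $A$ fails at rate 0 on the resulting member of $\mathcal H$. To reach a contradiction, it is thus enough to show that the search returns.

Choose $u$ and $v$ uniformly and independently, and draw $S\sim D(V,f_{u,v},0)^m$. The sample points are linearly dependent with probability at most $\sum_{j=0}^{m-1}2^{j-\ell-8}\le\beta$. When they are linearly independent, the labels are independent bits that equal 1 with probability $1/4$. This is exactly their distribution for the zero target at rate $1/4$. Since the zero function is in $\mathcal H$, the learner converges on $V$ with probability at least $2/3-\beta$.

Let $\Lambda$ be the span of the sample points, so that $|\Lambda|\le\beta|V|$. Condition on the sample points, on the random bits of $A$, and on the restrictions of $\langle u,\cdot\rangle$ and $\langle v,\cdot\rangle$ to $\Lambda$. This determines the run. Suppose that it converges on $V$ with output $g$.

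For $x\notin\Lambda$, the value $f_{u,v}(x)$ is 1 with probability $1/4$. The values at two points $x,x'\notin\Lambda$ are independent unless $x+x'\in\Lambda$. Let $Z$ be the number of $x\notin\Lambda$ with $g(x)\ne f_{u,v}(x)$, divided by $|V|$. Then
$$\mathrm E[Z]\ge\frac{1-\beta}4>\frac18+\frac19,\qquad\mathrm{Var}[Z]\le\frac{|\Lambda|}{4|V|}\le\frac\beta4 .$$
By Chebyshev's inequality, $Z\le1/8$ has probability at most $81\beta/4<0.08$.

Averaged over $u$ and $v$, the probability tested by the search is therefore at least $2/3-\beta-0.08>1/3$. Some pair $u,v$ passes the test, and the search returns.

*The upper bound.* Let $\mathcal F$ consist of the functions that equal some $f_{u,v}$ on one block of the second kind and vanish elsewhere. This class contains the zero function, has VC-dimension at most $2\ell+16$, and has a computable ERM. Every $h\in\mathcal H$ agrees with a member of $\mathcal F$ outside a set $T_h$ of at most $k+1$ points.

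Let $\kappa=1/100$. The learner takes $J$ groups of $t=C'\ell$ examples each. Here $J$ is a large absolute constant, and $C'$ is a large absolute constant chosen after $J$. Write $S$ for the whole sample, $h$ for the target, $\mu$ for the marginal and $a$ for the rate. Except with probability $1/10$, the empirical errors of all members of $\mathcal H\cup\mathcal F$ are within $\kappa$ of their true errors. The learner distinguishes two cases.

*Case 1: every group contains two examples with the same point.* Take the first such pair in each group. Conditional on the sample points, these $J$ pairs have conflicting labels independently, each with probability $2a(1-a)$. This function of $a$ has derivative at least 1 on $[0,1/4]$. So for large $J$ we can compute a rational $\hat a$ with $|\hat a-a|\le\kappa$, except with probability $1/10$.

The learner searches $\mathcal H$ for a hypothesis $g$ with $L_S(g)\le\hat a+2\kappa$, and outputs it. Since $L_S(h)\le a+\kappa\le\hat a+2\kappa$, the search halts. The error of $g$ is at most $a+4\kappa$.

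*Case 2: some group contains no repeated point.* The learner outputs an ERM hypothesis for $\mathcal F$. If $\mu(T_h)\le1/20$, its error is at most $a+1/20+2\kappa<a+1/8$.

If $\mu(T_h)>1/20$, this case is unlikely. By the Chernoff bound, a given group has at least $j=\lceil t/40\rceil$ examples in $T_h$, except with probability $e^{-t/160}$. The probability that $j$ independent draws from a distribution on at most $k+1$ points are all distinct is largest for the uniform distribution on $k+1$ points. It is therefore at most
$$\exp\left(-\frac{j(j-1)}{2(k+1)}\right).$$
Since $t\ge C'\sqrt k$, both bounds are at most $1/(20J)$ when $C'$ is large. Case 2 then has probability at most $1/10$.

Altogether, the learner fails with probability at most $3/10$, and it uses $JC'\ell$ examples. ■

**Remark 19** *Agnostic learning with the same accuracy and confidence always takes $\Omega(\mathrm{eVC}(\mathcal H))$ examples. Indeed, apply Lemma 7 with no noise, $p=1/2$ and $\theta=\gamma=1/4$. Every set of $\max(4m,384)$ points has a labeling on which an agnostic learner converges and errs by more than $1/4$ with probability greater than $1/3$. Searching for such a labeling gives a total witness. Thus an unknown noise rate yields the same learnable classes as agnostic learning, but can be quadratically cheaper in examples, and no cheaper than that.*

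## 7. Conclusion and Future Work

The failure of the VC characterization for computable learners does not require arbitrary labels. It appears as soon as the learner has to accommodate two noise rates. For RER classes of finite VC-dimension, the dependence on a class-conditional noise model reduces to which of the two labels are free, and in each of the four cases properness costs nothing in learnability.

Two questions remain. Theorem 6 holds for every class, whereas the classification in Theorem 12 uses enumerability, and we do not have a characterization for general classes under all noise models. Also, Theorem 18 shows that the classical and effective VC-dimensions together do not determine the sample complexity under an unknown rate. It would be interesting to find a parameter that does, and to determine how much of the quadratic saving survives under Massart noise.

## References

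Sushant Agarwal, Nivasini Ananthakrishnan, Shai Ben-David, Tosca Lechner, and Ruth Urner. On learnability with computable learners. In *Algorithmic Learning Theory, ALT*, 2020.

Sushant Agarwal, Nivasini Ananthakrishnan, Shai Ben-David, Tosca Lechner, and Ruth Urner. Open problem: Are all VC-classes CPAC learnable? In *Conference on Learning Theory, COLT*, 2021.

Dana Angluin and Philip Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

Avrim Blum and Tom Mitchell. Combining labeled and unlabeled data with co-training. In *Conference on Computational Learning Theory, COLT*, 1998.

Valentino Delle Rose, Alexander Kozachinskiy, Cristóbal Rojas, and Tomasz Steifer. Find a witness or shatter: the landscape of computable PAC learning. In *Conference on Learning Theory, COLT*, 2023. arXiv:2302.04731.

David Kattermann and Lothar Sebastian Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

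Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Tom F. Sterkenburg. On characterizations of learnability with computable learners. In *Conference on Learning Theory, COLT*, pages 3365–3379, 2022. arXiv:2202.05041.
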